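\documentclass[letterpaper, 10 pt, conference]{IEEEconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{\LARGE \bf Sharp limits of constraint tightening for tracking
in a chain of linear systems with Gaussian uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far the constraint tightening of distributed
stochastic model predictive control can be reduced. We consider a chain of $M$
tanks with independent Gaussian disturbances of variance $\sigma^2$ and local
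chance constraints of level $1-\delta\ge 2/3$, and we find the smallest
half-width of a box-shaped tube up to absolute constants. Linear tube
controllers need the order $\sigma(\log M)^{1/2}(\log\frac1\delta)^{1/2}$. If
$M\ge1/\delta$ and the half-width must also bound the root mean square error,
the optimum over all causal controllers is
$\sigma(\log M)^{1/2}(\log\frac1\delta)^{1/4}$. If the mean square requirement
is dropped and a shared random seed is allowed, it is
$\sigma(\log\frac1\delta)^{3/4}$. For $M\le1/\delta$ both optima are of order
$\sigma(\log\frac1\delta)^{1/2}+\sigma(\log M)^{3/4}$. Knowledge of future
disturbances does not improve these two orders, and the controllers that attain
them track references in the interior of the tightened set without offset in
expectation.
\end{abstract}

\section{Introduction}
Stochastic Model Predictive Control (SMPC) commonly splits the state into a
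nominal part and an error. A tube controller acts on the error, and the nominal
constraints are tightened by a Probabilistic Reachable Set (PRS)
\cite{hewing18,hewing20}. In a tracking problem \cite{limon}, this tightening
decides which references can be commanded.

Mark and Liu \cite{mark} bring these ideas to networks with local chance
constraints. They use a structured linear tube controller and a box whose
half-widths are $\sqrt\gamma$ times the standard deviations of the error. For
Gaussian disturbances they take $\gamma$ to be a chi-squared quantile, and they
attribute the conservatism seen in their simulations to the PRS and to a block
diagonal covariance bound. This raises the question of how much of the
tightening belongs to the design and how much belongs to the network. For a
linear plant with Gaussian disturbances, one might expect that the best linear
gain together with the exact Gaussian quantile is optimal up to a constant. We
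show on a chain of tanks that this is false, and we find the true limit.

\subsubsection*{Similar work}
Conservatism in SMPC has been reduced by optimizing the nominal initial state
\cite{koehler} or the feedback policy \cite{bartos}. The authors of
\cite{bamieh} give variance lower bounds for linear local feedback on lattices,
and \cite{dey} sizes storage and transport under chance constraints for two
nodes. We are not aware of matching bounds over all causal controllers in both
the network size and the probability level.

Mathematically, the closest results concern planar matching, where all data are
known in advance. The order $(\log M)^{1/2}$ for the mean displacement is due
to Ajtai, Koml\'os and Tusn\'ady \cite{akt}, and the order $(\log M)^{3/4}$ for
the maximal displacement is due to Leighton and Shor \cite{ls}. Gaussian forms
of the latter appear in \cite{dw,opw}. Our variance bound and our lower bound
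without a mean square requirement are versions of these two theorems. The tail
exponent $4$ occurs in a matching conjecture of Talagrand \cite{talagrand},
about which we make no claim. Online problems with one-sided constraints or
average costs are treated in \cite{shor,kanoria}.

\subsubsection*{Contribution}
For a chain of $M\ge3$ tanks with independent Gaussian disturbances and any
violation probability $\delta\le1/3$, Theorem~\ref{thm:main} gives the order of
the smallest box-shaped tube. The main lower bound concerns tubes that also
bound the root mean square error. For $M\ge1/\delta$, it shows that no
controller can reduce the Gaussian factor $(\log\frac1\delta)^{1/2}$ below the
order $(\log\frac1\delta)^{1/4}$. This covers the whole range between
\cite{akt} and \cite{ls}. We match the bound with a causal, centralized,
gain-scheduled disturbance feedback. Two further constructions settle the cases
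of very small $\delta$ and of no mean square requirement.

\subsubsection*{Outline}
Section~\ref{sec:pre} introduces the plant and three optimal tube radii.
Section~\ref{sec:ctrl} constructs the nonlinear tube controller.
Section~\ref{sec:limits} explains the source of the lower bounds and states the
main result, and Section~\ref{sec:ex} gives an example and concluding remarks.
The proofs are collected in the appendix.

\section{Preliminaries and problem statement}
\label{sec:pre}
\subsection{Notations}
The letters $c,C$ denote positive absolute constants that may change from line
to line. We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Cb$, and $a\asymp b$ if
$a\lesssim b\lesssim a$. Entries of vectors and matrices are $[v]_j$ and
$[Q]_{j,l}$. The Euclidean norm is $|v|$, and $|\Omega|$ is the area of a
planar set. For $Q>0$ we put $\|v\|_Q=\sqrt{v^\top Qv}$ and
$|v|_Q=\|v\|_{Q^{-1}}$. For a random variable,
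$\|X\|_{L^p}=(\E|X|^p)^{1/p}$. The standard normal distribution function is
$\Phi$. We abbreviate
\[
L_M=\log M,\quad L_\delta=\log(1/\delta),\quad L=\min\{L_M,L_\delta\}.
\]

\subsection{Stochastic dynamics and chance constraints}
Subsystem $i\in\{1,\dots,M\}$ is a tank with level $h_i$, outflow $q_i$ and
state $x_i=(h_i,q_i)$. Subsystem $0$ is the inlet, with state $x_0=q_0$. All
quantities are deviations from an operating point. With
$[Dq]_i=q_{i-1}-q_i$, the dynamics are
\begin{equation}\label{eq:plant}
\begin{aligned}
h(k+1)&=h(k)+Dq(k)+w^h(k),\\
q(k+1)&=u(k)+w^q(k).
\end{aligned}
\end{equation}
For all $i$ and $k\ge0$ we impose the local chance constraints
\begin{equation}\label{eq:cc}
\begin{aligned}
\Prob(\|x_i(k)\|_\infty\le b)&\ge1-\delta,\\
\Prob(|u_i(k)|\le b)&\ge1-\delta.
\end{aligned}
\end{equation}
\begin{assum}\label{as}
We have $M\ge3$ and $0<\delta\le1/3$. The state is measured, and all components
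of all disturbances are independent with distribution $\mathcal N(0,\sigma^2)$.
\end{assum}
The output is $y=(q_0,h_1,\dots,h_M)$. Each output belongs to exactly one
steady-state, in which all flows and inputs equal $q_0$. The plant has the form
studied in \cite{mark}. It is stabilized by the neighbor-to-neighbor feedback
$u_i=(h_i-h_{i+1})/4$, where $h_0=h_{M+1}=0$, since the nonzero closed-loop
poles solve $\lambda^2-\lambda+\mu/4=0$ with $\mu\in(0,4)$ an eigenvalue of
$DD^\top$.

\subsection{Tube radii}
Let the nominal pair $(z,v)$ obey \eqref{eq:plant} with $w=0$ and $z(0)=x(0)$.
Then $e=x-z$ and $e^u=u-v$ obey \eqref{eq:plant} with $e(0)=0$. A \emph{tube
controller} chooses $e^u(k)$ as a measurable function of $w(0),\dots,w(k-1)$,
which are known from the measurements, and possibly of a random seed that is
independent of $w$.
\begin{definition}\label{def:radius}
A number $\rho$ is a \emph{tube radius} of a tube controller if, for all $i$
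and $k$,
\begin{equation}\label{eq:radius}
\Prob(\|e_i(k)\|_\infty>\rho)\le\delta,\quad
\Prob(|e_i^u(k)|>\rho)\le\delta .
\end{equation}
It is a \emph{mean square tube radius} if, in addition, every component of
$e(k)$ and $e^u(k)$ has second moment at most $\rho^2$.
\end{definition}
We study three infima:
\begin{itemize}
\item $\rho_{\rm lin}$, of the tube radii of deterministic affine tube
controllers, which may be centralized, time-varying and dynamic;
\item $\rho_{\rm ms}$, of the mean square tube radii of all tube controllers;
\item $\rho_{\rm pr}$, of the tube radii of all tube controllers.
\end{itemize}
Tightening \eqref{eq:cc} by $\rho$ leaves the admissible outputs
$\|y\|_\infty\le b-\rho$.
\begin{remark}
The largest half-width of the mean-variance boxes in \cite{mark} is a mean
square tube radius whenever the scaling factors $\gamma$ are at least one.
Hence $\rho_{\rm ms}$ is the natural benchmark for that design. The second
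moment condition rules out controllers that rely on rare but very large
violations.
\end{remark}

\section{A gain-scheduled tube controller}
\label{sec:ctrl}
In this section and in the appendix we scale to $\sigma=1$ and write $h,q,u$
for the components of the error.

\subsection{Controller structure}
Put $\omega(k)=w^h(k-1)$ for $k\ge1$. We choose flows $f(k)\in\R^{M+1}$ as
functions of $\omega(1),\dots,\omega(k)$ and define stocks $s(k)\in\R^M$ by
\begin{equation}\label{eq:red}
s(k)=s(k-1)+Df(k)+\omega(k),
\end{equation}
with $s(0)=0$ and $f(0)=0$. The input is $u(k)=f(k)-w^q(k-1)$, where
$w^q(-1)=0$. Summation of \eqref{eq:plant} gives $h(1)=w^h(0)$ and
\begin{equation}\label{eq:back}
\begin{aligned}
q(k+1)&=f(k)-w^q(k-1)+w^q(k),\\
h(k+2)&=s(k)+Dw^q(k)+w^h(k)+w^h(k+1).
\end{aligned}
\end{equation}
Let $p=L_\delta+2$. By Markov's inequality, a random variable exceeds three
times its $L^p$ norm with probability at most $\delta/7$. Thus, if all
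components of $s$ and $f$ have $L^p$ norm at most $B$, then
\begin{equation}\label{eq:markov}
\rho=C(B+\sqrt p)
\end{equation}
is a mean square tube radius.

We read \eqref{eq:red} as a conservation law in the plane, with time as the
first and position as the second coordinate. The lattice point $\zeta=(k,i)$
carries the source $\omega(\zeta)=[\omega(k)]_i$, and we put $\omega(\zeta)=0$
at all other points of $\Z^2$. Each source will be carried out of the chain in
stages of geometrically growing length. Each stage is confined to a thin
ellipse that is nearly orthogonal to the flux of the longer stages, so that it
hardly changes the length of the total flux vector. Orthogonal increments on
separated scales go back to Nash \cite{nash}, and slowly varying fields of
ellipses to H\"ormander \cite{hormander}. Here the ellipses must be chosen from
past data alone.

\subsection{Shapes}
A \emph{shape} is a $2\times2$ matrix $Q>0$ with $\det Q=1$. For shapes,
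$Q\le\kappa Q'$ is equivalent to $Q'\le\kappa Q$, and we then write
$Q\sim_\kappa Q'$. Fix a parameter $\alpha\ge1$. For $S\in\R^2\setminus\{0\}$,
let $T(S)$ be the shape with eigenvalue $1/\alpha$ along $S$ and eigenvalue
$\alpha$ orthogonal to $S$, and let $T(0)=I$. For all $S,S'$,
\begin{equation}\label{eq:T}
\|S\|_{T(S')}\le\alpha^{-1/2}|S|+\alpha^{1/2}|S-S'| .
\end{equation}
Define the update $U(Q,S)=Q/8+\beta T(S)$, where $\beta\in(0,1)$ is the unique
number that makes it a shape. Note that $U(Q,S)\sim_8Q$.

Let $K\ge32$ be the absolute constant from Lemma~\ref{lem:shape} below, and put
\[
J=\lceil\log_KM\rceil,\qquad r_j=\sqrt\alpha\,K^{j+1}.
\]
We define shape fields $Q_j$ and vector fields $S_j$ on $\R^2$ for
$j=J,\dots,1$, starting from $Q_{J+1}=I$ and $S_{J+1}=0$. For $\zeta\in\Z^2$
and $\xi\in\R^2$, let $\psi_j(\zeta,\xi)$ be the positive part of
\[
\min\bigg\{\frac{[\xi-\zeta]_1}{r_j\sqrt{[Q_j(\zeta)]_{1,1}}},\;
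1-\frac{|\xi-\zeta|_{Q_j(\zeta)}}{r_j}\bigg\}.
\]
This weight vanishes unless $\zeta$ lies in the past of $\xi$. We set
$Q_j=P_j/\sqrt{\det P_j}$, where
\begin{equation}\label{eq:P}
P_j(\xi)=\sum_{\zeta\in\Z^2}\psi_{j+1}(\zeta,\xi)\,
U\big(Q_{j+1}(\zeta),S_{j+1}(\zeta)\big).
\end{equation}
In particular, $Q_J=I$.

\subsection{Routing}
Let $\nu_0,\dots,\nu_J$ be independent auxiliary vectors with a fixed smooth
density supported in the unit disc. They are averaged out below, so the
controller is deterministic. With $\tau(Q)=Q(1,0)^\top/\sqrt{[Q]_{1,1}}$, we
attach to each $\zeta\in\Z^2$ the points
\begin{align*}
\eta_j&=\zeta+r_j\big(\tfrac18\tau(Q_{j+1}(\zeta))
+\tfrac1{16}Q_{j+1}(\zeta)^{1/2}\nu_j\big),\ \ 0\le j<J,\\
\eta_J&=\zeta+r_J\big(\tfrac14(1,1)^\top+\tfrac1{16}\nu_J\big),
\end{align*}
and the polygon $\zeta\to\eta_0\to\dots\to\eta_J$. For $j\ge1$, let $G^j_\zeta$
be the mean flux density of the segment from $\eta_{j-1}$ to $\eta_j$. That is,
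for all continuous vector fields $F$,
\[
\int_{\R^2}F^\top G_\zeta^j
=\E_\nu\int_0^1F\big((1-t)\eta_{j-1}+t\eta_j\big)^\top(\eta_j-\eta_{j-1})\,dt .
\]
This field depends only on $Q_j(\zeta)$ and $Q_{j+1}(\zeta)$. The recursion is
completed by
\begin{equation}\label{eq:S}
V_j=\sum_\zeta\omega(\zeta)G^j_\zeta,\qquad S_j=S_{j+1}+V_j .
\end{equation}
\begin{lemma}\label{lem:shape}
If the absolute constant $K$ is large enough, then for every $\omega$ the
recursion is well defined and, for all $\xi,\xi'\in\R^2$ and $1\le j\le J$:
\begin{enumerate}
\item[(i)] $Q_j(\xi)\le2\alpha I$;
\item[(ii)] $|\xi'-\xi|_{Q_j(\xi)}\le5r_j$ implies $Q_j(\xi')\sim_2Q_j(\xi)$;
\item[(iii)] $Q_j(\xi)\sim_{16}Q_{j+1}(\xi)$ and
$Q_j(\xi)\le\frac14Q_{j+1}(\xi)+\bar T$, where $\bar T$ is a convex combination
of shapes $T(S_{j+1}(\zeta))$ with $|\zeta-\xi|_{Q_{j+1}(\xi)}\le2r_{j+1}$.
\end{enumerate}
\end{lemma}

\subsection{Control law}
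Tile the plane by unit squares centered at the lattice points. For a side
$\Sigma$ of a square, let $\Gamma_\zeta(\Sigma)$ be the $\nu$-average of the
signed number of crossings of $\Sigma$ by the polygon of $\zeta$. Crossings in
the direction of an increasing coordinate count positively. We define $f_i(k)$
and $s_i(k)$ as the values of
\begin{equation}\label{eq:law}
\sum_\zeta\Gamma_\zeta(\Sigma)\,\omega(\zeta)
\end{equation}
on the sides that separate $(k,i)$ from $(k,i+1)$ and from $(k+1,i)$,
respectively.
\begin{proposition}\label{prop:ctrl}
On any chain of at most $M$ tanks, the law \eqref{eq:law} is causal and
satisfies \eqref{eq:red} for every $\omega$. If $\omega$ vanishes after time
$k$, then $s$ and $f$ vanish after time $k+C\alpha M$. For $\alpha=1$ the law
is linear. For independent standard Gaussian sources, all components of $s$ and
$f$ have mean zero and, for $p\ge2$, $L^p$ norm at most
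\begin{equation}\label{eq:mom}
C\Big(\sqrt{pL_M/\alpha}+\sqrt{\alpha(L_M+p)}\Big).
\end{equation}
\end{proposition}
With $\alpha=\sqrt p$, the bound \eqref{eq:mom} is of order
$p^{1/4}\sqrt{L_M+p}$.

\section{Limits of the constraint tightening}
\label{sec:limits}
\subsection{Conservation of mass}
Let $\lambda$ be a finitely supported function of $(k,i)$ with $k\ge0$ and
$1\le i\le M$, extended by zero to $\Z^2$. Let $\nabla\lambda$ collect its
increments along the lattice edges. Attach $h_i(k)$ to the edge from $(k-1,i)$
to $(k,i)$ and $q_i(k)$ to the edge from $(k,i)$ to $(k,i+1)$, and call this
edge function $V$. Summation by parts in \eqref{eq:plant} gives
\begin{equation}\label{eq:dual}
\langle\lambda,w^h\rangle=-\langle\nabla\lambda,V\rangle .
\end{equation}
This holds for every realization and every input, so $\lambda$ may be chosen as
a function of the disturbances. The first consequence is a variance bound.
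\begin{proposition}\label{prop:var}
Under Assumption~\ref{as}, every square integrable trajectory of
\eqref{eq:plant} has, at some time $k\le M$, a state component with variance at
least $\sigma^2L_M/(4\pi^2)$.
\end{proposition}
Hence every mean-variance box has a half-width of at least
$\sigma\sqrt{\gamma L_M}/(2\pi)$, whatever gain and covariance bound are used.

\subsection{Main result}
\begin{theorem}\label{thm:main}
For the chain \eqref{eq:plant} under Assumption~\ref{as},
\begin{align}
\rho_{\rm lin}&\asymp\sigma L_M^{1/2}L_\delta^{1/2},\label{eq:lin}\\
\rho_{\rm ms}&\asymp\sigma\big(L_\delta^{1/2}+L_M^{1/2}L^{1/4}\big),
\label{eq:ms}\\
\rho_{\rm pr}&\asymp\sigma\big(L_\delta^{1/2}+L^{3/4}\big).\label{eq:pr}
\end{align}
The lower bounds in \eqref{eq:ms} and \eqref{eq:pr} hold for every random
trajectory of \eqref{eq:plant} that meets the respective conditions of
Definition~\ref{def:radius}, with any initial state and with inputs that may
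depend on future disturbances.

The upper bounds are attained by causal tube controllers whose errors have mean
zero and second moments bounded in time. For \eqref{eq:lin} and \eqref{eq:ms},
these controllers are deterministic and centralized. For \eqref{eq:pr}, the
controller uses a shared random seed and communication over $O(1/\delta)$
subsystems per time step.
\end{theorem}
\begin{corollary}\label{cor}
Let Assumption~\ref{as} hold.
\begin{enumerate}
\item[(a)] Let $x(0)=0$ and let $\rho$ be the radius of one of the controllers
of Theorem~\ref{thm:main}. If $\|y_{ref}\|_\infty<b-\rho$, then there is a
nominal trajectory for which the closed loop satisfies \eqref{eq:cc} at all
times and $\E\,y(k)=y_{ref}$ for all large $k$.
\item[(b)] If $b<c\sigma(L_\delta^{1/2}+L^{3/4})$, then no controller satisfies
\eqref{eq:cc}, for any reference and any initial state.
\end{enumerate}
\end{corollary}
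\begin{remark}
Our controllers do not re-initialize the nominal state. The lower bounds in
\eqref{eq:ms} and \eqref{eq:pr} still apply to the deviation of any closed loop
from a steady-state, since this deviation obeys \eqref{eq:plant}. They
therefore cover the initialization schemes of \cite{hewing18,mark,koehler}.
\end{remark}

\section{Example}
\label{sec:ex}
The table lists the orders given by Theorem~\ref{thm:main} for $\sigma=1$ and
$M\to\infty$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|ccc}
$\delta$&$\rho_{\rm lin}$&$\rho_{\rm ms}$&$\rho_{\rm pr}$\\\hline
$0.3$&$L_M^{1/2}$&$L_M^{1/2}$&$1$\\
$\exp(-L_M^{1/2})$&$L_M^{3/4}$&$L_M^{5/8}$&$L_M^{3/8}$\\
$M^{-2}$&$L_M$&$L_M^{3/4}$&$L_M^{3/4}$\\
$\exp(-L_M^2)$&$L_M^{3/2}$&$L_M$&$L_M$
\end{tabular}
\end{center}
The first row uses the probability level of the example in \cite{mark}. There,
a size-independent tightening exists, but only without the mean square
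requirement. In the third row, all constraints of the network hold
simultaneously at any given time with probability $1-O(1/M)$, and every linear
tube is too wide by an unbounded factor. In the last row, a nonlinear
controller needs the same order of tightening for the whole chain as for a
single tank.

\subsection{Conclusion}
We determined the order of the smallest box-shaped tube for a Gaussian chain of
tanks, uniformly in its length and in the probability level. The constants are
not optimized, so we do not claim a gain for small networks. The result also
relies on the conservation of mass: in a network where some linear tube
controller has variances of order $\sigma^2$, the radius $C\sigma
L_\delta^{1/2}$ suffices. It remains open whether \eqref{eq:ms} can be attained
with one round of neighbor-to-neighbor communication per time step.

\begin{appendix}
\subsection{Auxiliary lemmas}
We use Gaussian concentration in the following form \cite{blm}. If $F$ is a
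$\Lambda$-Lipschitz function of a standard Gaussian vector, then
$\E\exp(t(F-\E F))\le\exp(t^2\Lambda^2/2)$ for all real $t$. Hence
$\operatorname{var}F\le\Lambda^2$, and $N$ such functions satisfy
\begin{equation}\label{eq:conc}
\E\min_lF_l\ge\min_l\E F_l-\Lambda\sqrt{2\log N}.
\end{equation}

\begin{lemma}\label{lem:mart}
Let $Y=\sum_\zeta\omega(\zeta)c_\zeta$ be a sum over a fixed finite set, where
each $c_\zeta$ is \emph{predictable}, i.e. depends only on sources at times
before $[\zeta]_1$. Let $p\ge2$.
\begin{enumerate}
\item[(a)] For real coefficients,
$\|Y\|_{L^p}\lesssim\sqrt p\,\|(\sum_\zeta c_\zeta^2)^{1/2}\|_{L^p}$.
\item[(b)] Let the coefficients lie in a separable Hilbert space. Suppose that
surely $\sum_\zeta\|c_\zeta\|^2\le A$ and
$\sum_\zeta\langle c_\zeta,\theta\rangle^2\le B\|\theta\|^2$ for all $\theta$.
Then $\|Y\|$ has $L^p$ norm $O(\sqrt{A+Bp})$.
\end{enumerate}
\end{lemma}
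\begin{proof}
Write the sources as increments of Brownian motions. Then (a) is the inequality
$\|Y\|_{L^p}\le C\sqrt p\,\|\langle Y\rangle^{1/2}\|_{L^p}$ for continuous
martingales started at zero \cite{davis}.

For (b) we use the method of mixtures \cite{pena}. By projection and monotone
convergence, we may assume finite dimension. With $W=\sum c_\zeta c_\zeta^\top$,
successive conditioning gives
$\E\exp(\theta^\top Y-\frac12\theta^\top W\theta)\le1$. Averaging over
$\theta\sim\mathcal N(0,I/B)$ yields
\[
\E\,\frac{\exp\big(\frac12Y^\top(BI+W)^{-1}Y\big)}{\det(I+W/B)^{1/2}}\le1 .
\]
Since $W\le BI$ and $\det(I+W/B)\le\exp(A/B)$, we obtain
$\E\exp(\|Y\|^2/(4B))\le\exp(A/(2B))$, which implies (b).
\end{proof}

The next lemma follows the transport proofs of concentration
\cite{maurey,tal96}. See \cite{emm} for the idea of enforcing a likely event
online.
\begin{lemma}\label{lem:split}
Let $\omega$ be standard Gaussian in $\R^d$ and let $\mathcal A$ be a Borel set
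of probability at least $1/2$. There is a map $\omega\mapsto\omega'$ such that
$[\omega']_l$ depends only on $[\omega]_1,\dots,[\omega]_l$,
$\omega'\in\mathcal A$ almost surely, and
$\E\exp(|\omega-\omega'|^2/8)\le\sqrt2$.
\end{lemma}
\begin{proof}
Take the increasing triangular map, built from conditional quantiles, that
sends the Gaussian law to its conditioning on $\mathcal A$. Let $\phi$ be the
Gaussian density and $t_l=\partial[\omega']_l/\partial[\omega]_l$.
Differentiating the quantile identities gives
$\phi(\omega')\prod_lt_l=\Prob(\mathcal A)\phi(\omega)$ almost everywhere. The
map $(\omega+\omega')/2$ is also increasing and triangular. Substituting from
the last coordinate to the first, we get
\begin{align*}
1&\ge\int\phi\Big(\frac{\omega+\omega'}2\Big)\prod_l\frac{1+t_l}2\,d\omega\\
&\ge\int\exp(|\omega-\omega'|^2/8)
\Big(\phi(\omega)\phi(\omega')\prod_lt_l\Big)^{1/2}d\omega .
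\end{align*}
The last integral equals
$\Prob(\mathcal A)^{1/2}\,\E\exp(|\omega-\omega'|^2/8)$.
\end{proof}

The following is a causal lattice version of the bounded solvability of
$\operatorname{div}Y=f$ for square integrable data \cite{bb}.
\begin{lemma}\label{lem:energy}
Let $H\ge M$ and let \eqref{eq:red} be driven by an arbitrary sequence
$\theta(1),\dots,\theta(H)$, followed by zeros. There is a causal law under
which all components of $s$ and $f$ are bounded by
$(\sum_k|\theta(k)|^2)^{1/2}$ and vanish after time $2H$.
\end{lemma}
\begin{proof}
Put $E_k=(\sum_{l\le k}|\theta(l)|^2)^{1/2}$. For $k\le H$, let $f(k)$ be the
least-norm minimizer of $|s(k)|$ subject to $\|f(k)\|_\infty\le E_k$. Suppose
that $E_k>0$ and that $s(k)$ has a positive maximum. Consider a maximal
interval of tanks on which it is attained, and let $n$ be its length. By
optimality, the flows at both ends point outwards and have size $E_k$.
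Averaging \eqref{eq:red} over the interval shows that the maximum exceeds
$\|s(k-1)\|_\infty$ by at most
\[
\frac{|\theta(k)|}{\sqrt n}-\frac{2E_k}n\le\frac{|\theta(k)|^2}{8E_k}
\le\frac{E_k-E_{k-1}}4 .
\]
Negative minima are treated in the same way, so $\|s(k)\|_\infty\le E_k/4$.
During the next $H$ steps, the constant flows $f_i=H^{-1}\sum_{l\le i}s_l(H)$
empty all tanks at a constant rate. They are bounded by $\|s(H)\|_\infty$.
\end{proof}

The last lemma is a Gaussian form of the lower bound in \cite{akt}. We prove it
by Lipschitz truncation, as in \cite{ast}. For $m\ge2$, let $\mathcal H_m$ be
the set of integer-valued functions on $\{0,\dots,m\}^2$ that vanish on the
boundary and change by at most one along each edge. It has at most $3^{m^2}$
elements.
\begin{lemma}\label{lem:akt}
Let $g$ consist of independent standard Gaussians on the interior vertices. Let
$\lambda$ vanish on the boundary and solve $\nabla^\top\nabla\lambda=g$ in the
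interior. Then $\E|\nabla\lambda|^2\ge m^2\log m/(2\pi^2)$, and
\[
\E\max_{\varphi\in\mathcal H_m}\langle\varphi,g\rangle
\ge m^2\big(c\sqrt{\log m}-1\big).
\]
\end{lemma}
\begin{proof}
The Dirichlet Laplacian has the orthonormal eigenfunctions
$\frac2m\sin\frac{\pi ak}m\sin\frac{\pi a'i}m$, $1\le a,a'<m$, with eigenvalues
$\mu_{aa'}=4\sin^2\frac{\pi a}{2m}+4\sin^2\frac{\pi a'}{2m}$. Hence
\[
\kappa:=\frac{\E|\nabla\lambda|^2}{m^2}=\sum_{a,a'}\frac1{m^2\mu_{aa'}}
\ge\sum_{a,a'}\frac{\pi^{-2}}{a^2+a'^2}\ge\frac{\log m}{2\pi^2}.
\]
The squared increment of an eigenfunction along an edge is at most
$4\mu_{aa'}/m^2$. So each increment of $\lambda$ is Gaussian with variance at
most $4\kappa$, and the sum $Z$ of the fourth powers of all increments has
$\E Z\lesssim m^2\kappa^2$.

For $A>0$, call an interior vertex $v$ bad if
$|\lambda(v')-\lambda(v)|>A|v'-v|$ for some $v'$ in its row or column, and good
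otherwise. A bad vertex is an endpoint of a segment on which the fourth powers
average more than $A^4$. By the one-dimensional weak maximal inequality, there
are $O(Z/A^4)$ bad vertices. On the good and the boundary vertices, $\lambda$
is $A$-Lipschitz for the graph distance. To see this, join two good vertices
through the row of one and the column of the other, and compare a good vertex
with its nearest boundary vertex.

Let $\lambda'$ be an $A$-Lipschitz extension of this restriction. Its
increments differ from those of $\lambda$ only on edges at bad vertices. Since
$t^2+A|t|\le2A^2+2t^4/A^2$,
\[
\langle\lambda',g\rangle=\langle\nabla\lambda',\nabla\lambda\rangle
\ge|\nabla\lambda|^2-CZ/A^2 .
\]
If $A$ is a large constant times $\sqrt\kappa$, the right-hand side has mean at
least $m^2\kappa/2$. Take $\varphi=\lfloor\lambda'/A\rfloor\in\mathcal H_m$.
The rounding costs at most $\E\sum_v|g(v)|\le m^2$.
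\end{proof}

\subsection{Proof of Lemma \ref{lem:shape}}
We use downward induction, noting that (i) and (ii) hold for $Q_{J+1}=I$. A
shape $Q\le2\alpha I$ also satisfies $Q\ge I/(2\alpha)$. Therefore a ball of
radius $R\ge r_0$ in the norm $|\cdot|_Q$ has semi-axes of length at least
$K/\sqrt2$, and it contains $\asymp R^2$ lattice points.

Fix $\xi$ and put $Q=Q_{j+1}(\xi)$ and $r=r_{j+1}$. Consider the $\asymp r^2$
lattice points with $|\xi-\zeta-\frac r3\tau(Q)|_Q\le r/6$. We have
$|\tau(Q)|_Q=1$ and $|[v]_1|\le\sqrt{[Q]_{1,1}}\,|v|_Q$ for all $v$. So these
points satisfy $|\xi-\zeta|_Q\le r/2$ and
$[\xi-\zeta]_1\ge r\sqrt{[Q]_{1,1}}/6$. By (ii) they have
$Q_{j+1}(\zeta)\sim_2Q$, and thus weight at least $1/10$ in \eqref{eq:P}. The
total weight is therefore at least $cr^2$.

For any $\zeta$ with positive weight, (ii) applied at $\zeta$ gives
$Q_{j+1}(\zeta)\sim_2Q$. Hence $|\zeta-\xi|_Q\le2r$, and the update at $\zeta$
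satisfies $U\sim_{16}Q$ and $U\le Q/4+T(S_{j+1}(\zeta))$. The function
$\sqrt{\det}$ is concave on positive definite $2\times2$ matrices, so the
weighted mean $\bar U$ of the updates has $\det\bar U\ge1$. Thus
$Q_j(\xi)\le\bar U$. This proves (iii), and (i) follows from
$\alpha/2+\alpha\le2\alpha$. We also obtain $P_j(\xi)\ge cr^2Q$.

Now let $|\xi'-\xi|_{Q_j(\xi)}\le5r_j$, so that $|\xi'-\xi|_Q\le20r/K$. Every
$\zeta$ with positive weight at $\xi$ or at $\xi'$ has $Q_{j+1}(\zeta)\sim_4Q$
and $|\zeta-\xi|_Q\le3r$. There are $O(r^2)$ such points, and their updates are
at most $32Q$. The function $\psi_{j+1}(\zeta,\cdot)$ is $1/r$-Lipschitz for
$|\cdot|_{Q_{j+1}(\zeta)}$, so each weight changes by at most $40/K$.
Consequently,
\[
(1-C/K)P_j(\xi)\le P_j(\xi')\le(1+C/K)P_j(\xi),
\]
where $C$ does not depend on $K$. This gives (ii) for large $K$. From now on
$K$ is fixed. \hfill$\blacksquare$

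\subsection{Proof of Proposition \ref{prop:ctrl}}
We first verify the deterministic assertions. We then bound the individual
stages and finally their sum.

\subsection*{Causality and conservation}
By Lemma~\ref{lem:shape}, all points $\eta_j$ have
$[\eta_j-\zeta]_1\ge K/(16\sqrt2)\ge1$, and $G^j_\zeta$ is supported in
\begin{equation}\label{eq:supp}
\{\xi:\ |\xi-\zeta|_{Q_j(\zeta)}\le r_j,\ [\xi-\zeta]_1\ge1\}.
\end{equation}
By downward induction in \eqref{eq:P} and \eqref{eq:S}, $Q_j(\xi)$ and
$S_j(\xi)$ depend only on sources up to time $[\xi]_1-1$. Thus the gains
$\Gamma_\zeta$ are predictable. They are bounded, and a polygon never enters
the past of its source. So \eqref{eq:law} is causal and has mean zero.

The polygon of a source in the chain ends at a position beyond $M+1$, because
$r_J\ge KM$. Its net number of exits from a square of the chain is therefore
one for the square of $\zeta$ and zero for all others. This is \eqref{eq:red}.
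Each polygon stays within distance $\sqrt{2\alpha}\,r_J\lesssim\alpha M$ of its
source, which bounds the duration of the response. For $\alpha=1$ all shapes
equal $I$, so the law is linear.

\subsection*{Individual stages}
Fix $\xi\in\R^2$ and define
\begin{align*}
\mathcal B_j&=\{\xi'\in\R^2:|\xi'-\xi|_{Q_j(\xi)}\le2r_j\},\\
\mathcal D_j&=\{\zeta\in\Z^2:|\xi-\zeta|_{Q_j(\zeta)}\le5r_j\}.
\end{align*}
The set $\mathcal D_j$ contains the lattice point nearest to $\xi$. By
Lemma~\ref{lem:shape}, it lies in a deterministic bounded set, has $O(r_j^2)$
elements and is contained in $\mathcal B_{j+1}$. Moreover, if the set
\eqref{eq:supp} meets $\mathcal B_j$, then $Q_j(\zeta)\sim_4Q_j(\xi)$ and hence
$\zeta\in\mathcal D_j$. For any numbers $a_j\ge0$, the cardinality bound gives
\begin{equation}\label{eq:schur}
\sum_\zeta\Big(\sum_{j:\,\zeta\in\mathcal D_j}\frac{a_j}{r_j}\Big)^2
\lesssim\sum_{j,l}a_ja_lK^{-|j-l|}\lesssim\sum_ja_j^2 .
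\end{equation}

Let $\zeta_j$ be the first point of $\mathcal D_j$, ordered by time and then by
position, and put $R_j=Q_j(\zeta_j)$. Then $R_j\sim_2Q_j(\xi)$, and
$R_j\sim_4Q_j(\zeta)$ for $\zeta\in\mathcal D_j$. The event
$\{\zeta\in\mathcal D_j\}$ is determined by the sources before time
$[\zeta]_1$. On this event, the same is true of $\zeta_j$, $R_j$ and
$S_{j+1}(\zeta_j)$. Hence the functions
\[
c^j_\zeta(x)=\mathbf 1_{\{\zeta\in\mathcal D_j\}}\,
R_j^{-1/2}G^j_\zeta(\xi+r_jR_j^{1/2}x)
\]
are predictable.

We claim that their norms in the Sobolev space $H^3(\R^2;\R^2)$ are $O(1/r_j)$.
Let $\zeta\in\mathcal D_j$. Since $\det R_j=1$, the field $r_jc_\zeta^j$ is the
mean flux density of the segment in the coordinates $x$. In these coordinates,
the densities of $\eta_{j-1}$ and $\eta_j$ are supported in a ball of radius
$O(1)$, and their derivatives up to order three are $O(1)$. For $t\le1/2$,
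condition on $\eta_j$. The point $(1-t)\eta_{j-1}+t\eta_j$ then has a density
with the same bounds, and $\eta_j-\eta_{j-1}$ is an affine function of this
point with bounded coefficients. For $t\ge1/2$, condition on $\eta_{j-1}$
instead. Averaging proves the claim.

Put $g_j=\|\sum_\zeta\omega(\zeta)c^j_\zeta\|_{H^3}$ and $g^2=\sum_jg_j^2$. We
apply Lemma~\ref{lem:mart}(b) in the direct sum of $J$ copies of $H^3$. Here
$A\lesssim J$, and $B\lesssim1$ by \eqref{eq:schur}. Thus
\begin{equation}\label{eq:g}
\|g\|_{L^{2p}}\lesssim\sqrt{J+p}.
\end{equation}
In the plane, the $H^3$ norm bounds the supremum of a function and of its
gradient. Hence $|V_j(\xi)|\lesssim\sqrt\alpha\,g_j$ and, for
$\xi'\in\mathcal B_j$,
\[
|V_j(\xi')-V_j(\xi)|\lesssim\sqrt\alpha\,g_j\,|\xi'-\xi|_{Q_j(\xi)}/r_j .
\]
If $\xi'\in\mathcal B_{j+1}$ and $l>j$, then Lemma~\ref{lem:shape}(iii) gives
$|\xi'-\xi|_{Q_l(\xi)}\le2r_l(4/K)^{l-j-1}$. With
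$\hat g_j=\sum_{l>j}2^{j-l}g_l$, we conclude that
\begin{equation}\label{eq:osc}
|S_{j+1}(\xi')-S_{j+1}(\xi)|\lesssim\sqrt\alpha\,\hat g_j
\quad\text{for }\xi'\in\mathcal B_{j+1}.
\end{equation}
Note that $\sum_j\hat g_j^2\le g^2$.

\subsection*{Sum of the stages}
Fields without an argument are now evaluated at $\xi$. The quantity
$\pi_j=\|S_{j+1}\|_{Q_j}$ measures the extent of stage $j$ in the direction of
the coarser flux, and $\pi_J=0$. For $j<J$, Lemma~\ref{lem:shape}(iii),
\eqref{eq:T} and \eqref{eq:osc} give
\begin{align*}
\pi_j&\le\tfrac12\|S_{j+1}\|_{Q_{j+1}}+\alpha^{-1/2}|S_{j+1}|
+C\alpha\hat g_j\\
&\le\tfrac12\pi_{j+1}+\alpha^{-1/2}|S_{j+1}|+C\alpha\hat g_j,
\end{align*}
where we used $\|V_{j+1}\|_{Q_{j+1}}\lesssim\alpha g_{j+1}$. Taking the
Euclidean norm over $j$ and absorbing the first term yields
\begin{equation}\label{eq:pi}
\sum_j\pi_j^2\lesssim\frac1\alpha\sum_j|S_j|^2+\alpha^2g^2 .
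\end{equation}
Next, expand $|S_l|^2=\sum_{j\ge l}(2S_{j+1}^\top V_j+|V_j|^2)$ and replace
$S_{j+1}$ by its value at $\zeta_j\in\mathcal B_{j+1}$. By \eqref{eq:osc},
\begin{align*}
|S_l|^2&\le2N_l+C\alpha g^2,\\
N_l&=\sum_\zeta\omega(\zeta)\sum_{j\ge l:\,\zeta\in\mathcal D_j}
S_{j+1}(\zeta_j)^\top G^j_\zeta(\xi).
\end{align*}
The coefficients of $N_l$ are predictable. Since
$|G^j_\zeta(\xi)|_{Q_j(\xi)}\lesssim1/r_j$, the term with index $j$ is
$O((\pi_j+\alpha\hat g_j)/r_j)$. By \eqref{eq:schur}, the sum of the squared
coefficients is bounded by a constant times the right-hand side of
\eqref{eq:pi}.

Let $X=\max_l\|S_l\|_{L^{2p}}$. It is finite, because $S_l$ is a finite sum of
Gaussians with bounded coefficients. Lemma~\ref{lem:mart}(a) and \eqref{eq:g}
give
\[
X^2\lesssim\sqrt p\,\Big(\sqrt{J/\alpha}\,X+\alpha\sqrt{J+p}\Big)+\alpha(J+p),
\]
and therefore $X\lesssim\sqrt{pJ/\alpha}+\sqrt{\alpha(J+p)}$, uniformly in
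$\xi$.

The stages $j\ge1$ contribute to \eqref{eq:law} the integral of one component
of $S_1$ over $\Sigma$. Since $J\lesssim L_M$, Minkowski's inequality bounds
this contribution by \eqref{eq:mom}. It remains to treat the segments from
$\zeta$ to $\eta_0$. Each crosses $\Sigma$ at most once. It can do so only if
the midpoint $\xi$ of $\Sigma$ has $|\xi-\zeta|_{Q_1(\zeta)}\le r_0$. By
Lemma~\ref{lem:shape}(ii), this holds for $O(r_0^2)=O(\alpha)$ points $\zeta$.
By Lemma~\ref{lem:mart}(a), these segments contribute $O(\sqrt{p\alpha})$.
\hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:var}}
Subtract the mean trajectory, which preserves \eqref{eq:dual}. Apply
Lemma~\ref{lem:akt} with $m=M+1$ and $g=w^h$ on the window $0\le k<M$,
$1\le i\le M$. Then
$|\nabla\lambda|^2=\langle\lambda,w^h\rangle\le|\nabla\lambda||V|$, where $V$
is restricted to the fewer than $2m^2$ edges that touch the window. Hence
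$\E|V|^2\ge m^2\log m/(2\pi^2)$, and one of these edges has variance at least
$\log m/(4\pi^2)$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}
The first three parts establish the upper bounds. The fourth part constructs a
family of test functions for \eqref{eq:dual}, the fifth estimates its
correlation with the disturbances, and the last derives the lower bounds. In
the upper bounds, $p=L_\delta+2$.

\subsection*{Linear tubes and large networks}
Proposition~\ref{prop:ctrl} with $\alpha=1$ and \eqref{eq:markov} give the
upper bound in \eqref{eq:lin}. If $L_\delta\le L_M$, the choice
$\alpha=\sqrt p$ gives the upper bound in \eqref{eq:ms}.

\subsection*{Small violation probabilities}
Let $L_\delta>L_M$. Consider the law \eqref{eq:law} with $\alpha=\sqrt{2L_M}$.
Choose an integer $H$ with $M\le H\lesssim\alpha M$ that bounds the duration of
its response. Drive the law with Gaussian sources for $H$ steps, followed by
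zeros. It produces $O(HM)=O(M^3)$ stocks and flows. By \eqref{eq:mom}, each has
$L^{2L_M}$ norm $O(L_M^{3/4})$. Let $\mathcal A\subset\R^{HM}$ be the set of
source sequences for which all of them are bounded by $CL_M^{3/4}$. For large
$C$, Markov's inequality and a union bound give $\Prob(\mathcal A)\ge1/2$.

Divide time into epochs of $H$ steps. In each epoch, order the sources by time
and use Lemma~\ref{lem:split} to write $\omega=\omega'+\theta$ causally, with
$\omega'\in\mathcal A$. Feed $\omega'$ to a fresh copy of \eqref{eq:law} and
$\theta$ to a fresh copy of the law from Lemma~\ref{lem:energy}. The sum of all
responses satisfies \eqref{eq:red}. At most two epochs contribute at any time,
and $|\theta|$ has $L^p$ norm $O(\sqrt p)$. Hence \eqref{eq:markov} applies
with $B\lesssim L_M^{3/4}+\sqrt p$.

Finally, replace the resulting map $\omega\mapsto(s,f)$ by its odd part. This
preserves causality, \eqref{eq:red} and the moment bound, and it makes the mean
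zero. We obtain the upper bounds in \eqref{eq:ms} and \eqref{eq:pr} for
$M<1/\delta$.

\subsection*{Size-independent tubes}
Let $M\ge1/\delta$ and $H=\lceil4/\delta\rceil$. Draw two uniform residues
$i_0,k_0$ modulo $H$, and call tank $i$ a buffer if $i\equiv i_0$. The maximal
runs of other tanks are chains of fewer than $H$ tanks, and different runs have
no inlet or outlet in common. Control each run by \eqref{eq:law}, with $H$ in
place of $M$ and $\alpha=\sqrt p$. Flows that belong to no run are set to zero.
By \eqref{eq:mom}, the stocks and flows of the runs have $L^p$ norm
$O(L_\delta^{3/4})$.

In addition, at each time $k\equiv k_0$, every buffer $i$ sends its stock
$s_i(k-1)$ to the next buffer downstream, or out of the chain if there is none.
This amount is added to all flows in between, so the stocks of the runs do not
change. Everything that enters a buffer leaves the chain within $M+2H$ steps.
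Hence all second moments are bounded in time, and all means are zero.

By \eqref{eq:back}, the buffers affect $e_i(k)$ only if $i\equiv i_0$ or
$k-1\equiv k_0$, and they affect $e_i^u(k)$ only if $k\equiv k_0$. For
$\rho=CL_\delta^{3/4}$, each probability in \eqref{eq:radius} is thus at most
$2/H+2\delta/7<\delta$. This completes the upper bounds.

\subsection*{Nested strips}
In the remaining parts, $(t,y)$ denotes time and position. For integers
$n\ge1$ and $m\ge2$, put
\[
a=\lceil\sqrt n\,\rceil,\qquad d_j=a(2m)^{n-j},\qquad\ell_j=ad_j ,
\]
and assume $d_0\le M$. A \emph{cell} of generation $j$ is a parallelogram
\[
\mathcal C=\{(t,y):t_0\le t<t_0+\ell_j,\ 0\le y-\vartheta(t)<d_j\},
\]
where $t_0$ is a multiple of $\ell_j$ and $\vartheta$ is affine. The only cell
of generation $0$ is $\Omega_0=[0,\ell_0)\times[0,d_0)$.

To refine a cell of generation $j<n$, map it to $[0,m)^2$ by
$t'=m(t-t_0)/\ell_j$ and $y'=m(y-\vartheta(t))/d_j$, and choose
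$\varphi\in\mathcal H_m$. For integer $t'$, interpolate $\varphi(t',\cdot)$
linearly. The map $y'\mapsto y'+\varphi(t',y')/2$ has slopes in $[1/2,3/2]$ and
fixes $0$ and $m$. Let $Y_l(t')$ be the preimage of $l\in\{0,\dots,m\}$, and
interpolate $Y_l$ linearly in $t'$. Then
\begin{equation}\label{eq:Y}
\begin{gathered}
\tfrac23\le Y_{l+1}-Y_l\le2,\qquad|dY_l/dt'|\le1,\\
Y_l(0)=Y_l(m)=l .
\end{gathered}
\end{equation}
The $m$ strips $Y_l(t')\le y'<Y_l(t')+\frac12$, $0\le l<m$, are disjoint and
lie in the cell. Cutting them at the multiples of $1/2$ in $t'$ gives $2m^2$
cells of generation $j+1$. They fill half of every time slice of $\mathcal C$.
The function $\varphi$ is chosen separately for each cell.

Let $\Omega_j$ be the union of the cells of generation $j$, and define on
$\Omega_0$
\[
\lambda_j(t,y)=2^j\int_0^y\mathbf 1_{\Omega_j}(t,\tilde y)\,d\tilde y .
\]
Let $\lambda_n^0$ be the function obtained with $\varphi=0$ in every cell. Our
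test functions are $\chi=\lambda_n-\lambda_n^0$, extended by zero, for all
possible choices.

By the last identity in \eqref{eq:Y}, $\Omega_n$ consists of continuous strips
over $[0,\ell_0)$ whose ends do not depend on the choices. So $\chi$ is
Lipschitz on $\R^2$. The slope of a strip is a sum of $n$ terms, each bounded
by $1/a$. The term from generation $j$ is constant on the time intervals of
generation $j+1$ and has mean zero on those of generation $j$. The terms are
therefore orthogonal. Thus the slope has mean square at most $n/a^2\le1$ and
magnitude at most $a$.

On a strip, $\partial_y\lambda_n=2^n$ and $\partial_t\lambda_n$ is $-2^n$ times
the slope. Elsewhere both derivatives vanish. Since
$|\Omega_n|=2^{-n}|\Omega_0|$ and $a\le2^n$,
\begin{equation}\label{eq:grad}
\int|\partial_t\chi|+|\partial_y\chi|\le3|\Omega_0|,\qquad
|\partial_t\chi|,|\partial_y\chi|\le4^n .
\end{equation}

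\subsection*{Correlation with the disturbances}
Let $\tilde w$ equal $w_i^h(k)$ on the unit square $[k,k+1)\times[i-1,i)$, and
put $W(\chi)=\int\chi\tilde w$. This is a linear function of $w^h$ with
Lipschitz constant at most $\|\chi\|_2=(\int\chi^2)^{1/2}$. We claim that there
is an absolute constant $m_0$ such that, for $m\ge m_0$,
\begin{equation}\label{eq:gain}
\E\max_\chi W(\chi)\ge c\,n^{3/4}\sqrt{\log m}\;|\Omega_0| .
\end{equation}
We combine Lemma~\ref{lem:akt} with concentration, in the manner of the
minoration arguments in \cite{talagrand}.

For a cell $\mathcal C$ of generation $j$, let $F(\mathcal C)$ be the maximum
of $W((\lambda_n-\lambda_j)\mathbf 1_{\mathcal C})$ over the choices in
$\mathcal C$ and its descendants. Refinement preserves the increase of
$\lambda_j$ across each cell, so choices elsewhere do not matter, and
$\lambda_n-\lambda_j$ vanishes outside $\Omega_j$. Let $A_j$ be the minimum of
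$\E F(\mathcal C)$ over all cells of generation $j$ that can occur. Then
$A_n=0$. Since $\lambda_n^0-\lambda_0$ is deterministic, $A_0$ is the left-hand
side of \eqref{eq:gain}.

Fix $\mathcal C$ with $j<n$, and put $\epsilon=2^jd_j/m$ and
$\Lambda=\epsilon\sqrt{|\mathcal C|}$. Writing
$\Delta_\varphi=(\lambda_{j+1}-\lambda_j)\mathbf 1_{\mathcal C}$, we have
\[
F(\mathcal C)=\max_{\varphi\in\mathcal H_m}
\Big(W(\Delta_\varphi)+\sum_{\mathcal C'}F(\mathcal C')\Big),
\]
where $\mathcal C'$ runs over the children determined by $\varphi$. Between
$Y_l$ and $Y_{l+1}$, the function $y'+\Delta_\varphi/\epsilon$ takes values in
$[l,l+1]$. By \eqref{eq:Y} and the definition of $Y_l$, it follows that on
$\mathcal C$
\[
\Delta_\varphi=\tfrac\epsilon2\varphi(\lfloor t'\rfloor,\lfloor y'\rfloor)
+O(\epsilon).
\]
Let $\Delta'_\varphi$ equal $\frac\epsilon2\varphi(v)$ on each unit square
whose center lies in $\mathcal C$ and has
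$(\lfloor t'\rfloor,\lfloor y'\rfloor)=v$, and let it vanish elsewhere. A unit
square has extent at most one in $t'$ and in $y'$, because $d_j/m\ge2a$ and the
slope of $\mathcal C$ is at most $a$. Also, $\varphi=O(1)$ near the boundary of
its domain. Hence $\Delta_\varphi-\Delta'_\varphi=O(\epsilon)$ everywhere. Since
$\ell_j/m$ and $d_j/m$ are integers, each $v$ receives exactly
$|\mathcal C|/m^2$ unit squares. Therefore
$\|\Delta_\varphi-\Delta_\varphi'\|_2\lesssim\Lambda$, and Lemma~\ref{lem:akt}
gives
\[
\E\max_\varphi W(\Delta'_\varphi)\ge\tfrac12m\Lambda\big(c\sqrt{\log m}-1\big).
\]

Consider the remainder
$Z_\varphi=W(\Delta_\varphi-\Delta'_\varphi)+\sum_{\mathcal C'}F(\mathcal C')$.
Its mean is at least $2m^2A_{j+1}$. The children are disjoint, and
$|\lambda_n-\lambda_{j+1}|\le2^{j+1}d_{j+1}=\epsilon$ on each of them. So
$Z_\varphi$ is a maximum of linear functions with Lipschitz constants
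$O(\Lambda)$. By \eqref{eq:conc} with $N\le3^{m^2}$,
\[
\E\min_\varphi Z_\varphi\ge2m^2A_{j+1}-Cm\Lambda .
\]
Now $F(\mathcal C)\ge\max_\varphi W(\Delta'_\varphi)+\min_\varphi Z_\varphi$
and $m\Lambda=\sqrt a\,2^jd_j^2$. For $m\ge m_0$ we obtain
\[
A_j\ge2m^2A_{j+1}+c\sqrt{a\log m}\;2^jd_j^2 .
\]
Since $(2m^2)^j2^jd_j^2=d_0^2=|\Omega_0|/a$, iteration gives
$A_0\ge cn\sqrt{(\log m)/a}\,|\Omega_0|$. This proves \eqref{eq:gain}.

\subsection*{Lower bounds}
Under a deterministic affine controller, the error is Gaussian. The component
from Proposition~\ref{prop:var} then forces
$\rho\ge\Phi^{-1}(1-\delta/2)\sqrt{L_M}/(2\pi)$. This completes \eqref{eq:lin}.

Now take any trajectory that satisfies \eqref{eq:radius}. From
$w^q_i(k)=q_i(k+1)-u_i(k)$ we get $\Prob(|w_i^q(k)|>2\rho)\le2\delta$, so
\begin{equation}\label{eq:triv}
\rho\ge\tfrac12\Phi^{-1}(1-\delta)\ge cL_\delta^{1/2}.
\end{equation}
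Put $n=\lfloor c_1L\rfloor$ with a small absolute constant $c_1$. If $n=0$,
then $L\lesssim1$, and \eqref{eq:triv} and Proposition~\ref{prop:var} give the
lower bounds in \eqref{eq:ms} and \eqref{eq:pr}.

Let $n\ge1$. We apply \eqref{eq:dual} to the averages of $\chi$ over the unit
squares. By \eqref{eq:grad}, their increments are at most $4^n$ in magnitude
and have absolute sum at most $3|\Omega_0|$. Hence, for every realization,
\begin{equation}\label{eq:key}
\max_\chi W(\chi)\le3\rho|\Omega_0|
+4^n\sum|V|\,\mathbf 1_{\{|V|>\rho\}},
\end{equation}
where the sum runs over the at most $4|\Omega_0|$ edges that touch the window.

For \eqref{eq:ms}, take $m=\lfloor M^{1/n}/4\rfloor$. Then
$d_0\le(4m)^n\le M$. If $c_1$ is small, we also have $m\ge m_0$,
$\log m\ge L_M/(2n)$ and $4^n\sqrt\delta\le1$. By the Cauchy--Schwarz
inequality, each term of the sum in \eqref{eq:key} has mean at most
$\rho\sqrt\delta$. Taking expectations and using \eqref{eq:gain}, we find
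\[
7\rho\ge cn^{3/4}\sqrt{\log m}\ge cL^{1/4}L_M^{1/2}.
\]
Together with \eqref{eq:triv}, this completes \eqref{eq:ms}.

For \eqref{eq:pr}, take $m=m_0$. If $c_1$ is small, then $d_0\le M$ and
$4|\Omega_0|\delta\le1/4$. So the sum in \eqref{eq:key} vanishes with
probability at least $3/4$. The left-hand side of \eqref{eq:key} has variance
at most $\max_\chi\|\chi\|_2^2\le d_0^2|\Omega_0|\le|\Omega_0|^2$. By
\eqref{eq:gain} and Chebyshev's inequality, it is at least
$(cn^{3/4}-2)|\Omega_0|$ with probability at least $3/4$. The two events
intersect, so $3\rho\ge cn^{3/4}-2$. Together with \eqref{eq:triv}, this
completes \eqref{eq:pr}. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor}}
For (a), let $(h_s,q_s)$ be the steady-state with output $y_{ref}$, and choose
$\tilde q$ with $D\tilde q=h_s$. Let $\beta_0=\beta_1=0$, and let $\beta_k$
increase to one in finitely many steps and then stay there. The levels
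$\beta_kh_s$ and flows $\beta_kq_s+(\beta_{k+1}-\beta_k)\tilde q$ form a
nominal trajectory from the origin, whose input at time $k$ is its flow at time
$k+1$. If the steps are small, all of its components are bounded by $b-\rho$.
Then \eqref{eq:radius} implies \eqref{eq:cc}. Since the error has mean zero,
$\E\,y(k)=y_{ref}$ once $\beta_k=1$.

Part (b) is the lower bound in \eqref{eq:pr}, applied to the trajectory $(x,u)$
with $\rho=b$. \hfill$\blacksquare$
\end{appendix}
\end{document}
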